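# Compressive Spectrum Sensing at the Landau Rate Using Sampling-Controlled Block Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a spectrum with $R$ blocks of length $d$, of which $k$ unknown blocks are occupied. Even a receiver that knows these blocks needs $kd$ samples, the Landau count. This paper proves that sampling control attains this count to first order for long blocks, from plain time samples and with a bounded noise gain. For every fixed $\alpha>0$, a polynomial-time scheme reads $(1+\alpha)kd+k\,\mathrm{polylog}(R/\tau)$ samples. It recovers any spectrum within a constant factor of its best $k$-block approximation error, up to a relative precision $\tau$. The factor is independent of $R$, $k$, $d$ and the signal-to-noise ratio (SNR). A second scheme, based on block orthogonal matching pursuit (BOMP), uses only two rounds and has no precision term, at an additive cost of $k^2\,\mathrm{polylog}(Rd)$ samples. Without control, order $kd\ln(R/k)$ samples are known to be necessary, and the best previous adaptive bound has a leading term of order at least $kd\ln\mathrm{SNR}$.

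## I. Introduction

A cognitive radio monitors many channels, few of which are in use at one time. Compressive spectrum sensing exploits this block sparsity to sample below the Nyquist rate. If $k$ channels are occupied and each carries $d$ Fourier coefficients, the natural target is the Landau count $kd$ [2].

Lu, Xu, Wang and Tian [1] proposed controlling the number of measurements supplied to BOMP [3], so that none is wasted. Their controller evaluates a sufficient bound for Gaussian matrices, which exceeds $5.8kd$ even without noise, and then trims it by a tuned factor. It takes the signal and the SNR as inputs.

Behind their proposal lies a basic question: how few samples suffice for stable recovery when the controller sees only its own samples? This paper shows that the answer is $kd$ to first order, provided the blocks are long and the controller may choose where to sample.

### A. Related Works

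Multicoset sampling near the Landau rate identifies generic noiseless multiband signals [4]. A fixed pattern that identifies all of them needs twice that rate [5], and recent converters aim at this doubled rate [6]. These results do not give a noise gain that stays bounded as the spectrum widens. A bounded gain is possible with order $kd+k\ln(R/k)$ Gaussian measurements [7], but each such measurement mixes all the Nyquist samples.

The closest work is that of Cevher, Kapralov, Scarlett and Zandieh [8], which uses the same sampling model as this paper. They prove that nonadaptive recovery with a fixed gain requires $\Omega(kd\ln(R/k))$ time samples. They also give an adaptive, sublinear-time algorithm that uses order
$$\big(kd+k\ln(1+k)\ln (Rd)\big)\ln\mathrm{SNR}$$
samples, up to doubly logarithmic factors. When the SNR is polynomial in $Rd$, this is no better than ignoring the block structure.

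Kapralov [9] estimates $k$ coefficients at *known* frequencies from a constant multiple of $k$ samples. He asks whether reusing samples can also help for structured spectra. Unknown bands with off-grid frequencies are studied in [10]. To our knowledge, no earlier result attains a bounded gain from even a constant multiple of $kd$ time samples, uniformly in $R$ and the SNR.

### B. Our Contributions

1. A multi-round scheme attains a bounded gain with $(1+\alpha)kd+k\,\mathrm{polylog}(R/\tau)$ time samples (Theorem 1). The second term does not depend on $d$, and neither the noise level nor the SNR is an input.

2. One round of control already gives the same leading term, with unlimited dynamic range (Theorem 2). The reason is that $(1+\alpha)k$ cosets, chosen in advance, approximately span the *contents* of the occupied blocks. Only a problem with block length $(1+\alpha)k$ then remains.

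3. The results extend to bands of arbitrary widths and positions, to occupancy detection, and to a controller that is not told $k$.

Several tools are borrowed. Random dilations and geometrically shrinking stages come from the sparse Fourier transform [11], and the use of an $\ell_1$ norm to analyze reused samples comes from [9]. Energy-based selection of sampling times appears in [8]. We also use ideas from approximation in the span of sampled rows [12], Christoffel sampling [13], sampled inner products [14], and Ingham's window [15].

Section II gives the model and basic lemmas. Section III states the results, Section IV describes the schemes, and Section V compares the bounds. Section VI concludes, and the longer proofs are in the appendices.

## II. Preliminaries

### A. Notations

Let $R\ge2$ be a power of two, $d\ge1$, $N=Rd$ and $1\le k\le R$. A vector $x\in\mathbb C^N$ has consecutive blocks $x[j]\in\mathbb C^d$, $0\le j<R$. For a set $S$ of blocks, $\bar S$ is its complement and $x_S$ is $x$ with the blocks in $\bar S$ set to zero. The Euclidean norm is $\|\cdot\|$, and
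$$\|x\|_{2,1}=\sum_j\|x[j]\|,\qquad \sigma_k(x)=\min_{|S|=k}\|x_{\bar S}\|.$$

Write $e(s)=\exp(2\pi\mathrm is)$. The arc distance on the unit circle is $\angle(\cdot,\cdot)$, and $P_W$ is the orthogonal projection onto $W$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ depend only on the excess rate $\alpha>0$ and the failure probability $\delta\in(0,1/2)$.

### B. System Model

The received signal is
$$f_x(t)=\sum_{j=0}^{R-1}e(jt/R)\,g_{x[j]}(t),\qquad g_v(t)=\sum_{u=0}^{d-1}v_u\,e(ut/N),\qquad t\in\mathbb Z_N .$$
We call $g_v$ the envelope of $v$. By Parseval's identity, the mean of $|f_x|^2$ is $\|x\|^2$.

A measurement is one value $f_x(t)$, and each sampling time may depend on the values already read. The spectrum $x$ is arbitrary, but it is fixed before the scheme draws its random numbers. Additive noise is part of $x$: if $x=s+w$ with $s$ $k$-block sparse, then $\sigma_k(x)\le\|w\|$.

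For a matrix $D$ with column blocks $D[j]$ and data $y$, BOMP starts from the residual $r=y$. Each iteration adds a block maximizing $\|D[j]^*r\|$ and refits all selected blocks by least squares.

### C. Useful Definitions and Lemmas

**Definition 1.** The *coset vector* of $x$ at $c\in\mathbb Z_R$ is $Y_c(x)=\sum_j e(jc/R)\,x[j]\in\mathbb C^d$.

One coset vector costs $d$ samples. Indeed, $f_x(c+R\ell)=\sum_uY_c(x)_u\,e(uc/N)\,e(u\ell/d)$ for $0\le\ell<d$, and this relation is invertible.

**Definition 2.** A *random progression* of length $m$ consists of the cosets $a+b\ell$, $0\le\ell<m$. Here $a$ is uniform in $\mathbb Z_R$ and $b$ is an independent uniform odd residue. The *node* of block $j$ is $\zeta_j=e(bj/R)$.

**Definition 3.** The *envelope density* of unit vectors $w_1,\dots,w_F\in\mathbb C^d$ is $q(t)=F^{-1}\sum_l|g_{w_l}(t)|^2$. Sampling from $q$ means drawing $t$ with probability $q(t)/N$.

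**Lemma 1.** Let $\{W_I\}$ be subspaces of $\mathbb C^d$ whose dimensions sum to $F\ge1$. Let $v\in\mathbb C^N$ and $\eta,\delta'\in(0,1)$. From $CF\eta^{-2}\ln(2RF/\delta')$ samples of $f_v$, one can compute vectors $\xi_{I,j}\in W_I$ such that, with probability at least $1-\delta'$,
$$\sum_I\max_j\|\xi_{I,j}-P_{W_I}v[j]\|^2\le\eta^2\|v\|^2 .$$

*Proof.* List orthonormal bases of all the $W_I$ as $w_1,\dots,w_F$, and sample from their envelope density. The variable
$$f_v(t)\,\overline{e(jt/R)g_{w_l}(t)}\,/\,q(t)$$
has mean $\langle v[j],w_l\rangle$. Its second moment $V_l$ does not depend on $j$, and $\sum_lV_l\le F\|v\|^2$.

With $M$ samples, take medians of means of the real and imaginary parts. With probability at least $1-\delta'$, the squared error is at most $CV_l\ln(2RF/\delta')/M$ for all $j$ and $l$. Summing over $l$ proves the claim. ∎

**Lemma 2** ([16], [17, Ch. 12]). Let $\varphi_1,\dots,\varphi_{N'}$ be orthonormal for a probability measure and bounded by $\mu\ge1$. Let $t_1,\dots,t_M$ be independent draws from this measure, and let $\eta,\delta'\in(0,1/2]$. Suppose
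$$M\ge C\mu^2\eta^{-2}s\ln^4\big(2\mu N'/(\eta\delta')\big).$$
Then, with probability at least $1-\delta'$, the matrix $D=M^{-1/2}(\varphi_l(t_i))$ satisfies $\big|\|Dv\|^2-\|v\|^2\big|\le\eta\|v\|^2$ for every $v$ with at most $s$ nonzero entries.

The next lemma is a block variant of Zhang's bound for OMP [18]. A logarithmic loss allows a short proof.

**Lemma 3.** Let $T=50k\lceil\log_2(18\sqrt k)\rceil$. Suppose $\frac12\|v\|^2\le\|Dv\|^2\le2\|v\|^2$ for all $(T+k)$-block sparse $v$. If $y=Dz+w$ with $z$ $k$-block sparse, then the BOMP estimate $\hat z$ after $T$ iterations satisfies $\|\hat z-z\|\le10\|w\|$.

*Proof.* See Appendix A. ∎

## III. Sufficient Number of Measurements

### A. Main Theoretical Results

#### 1) Exact Nulling Condition

A progression only slightly longer than $|S|$ separates most blocks of $S$ exactly from all the other blocks of $S$.

**Lemma 4.** Let $|S|\le\kappa$, $n>0$, $\Lambda\ge1$ and $m=\lfloor\kappa+n\rfloor$. Put
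$$B=\exp(C\Lambda^7),\qquad \psi(u)=B\exp\big(-c(nu)^{7/8}\big).$$
For a random progression of length $m$, there are a set $G\subseteq S$ and polynomials $H_j$, $j\in G$, of degree less than $m$. They do not depend on $a$, and they have the following properties.

(i) $H_j(\zeta_j)=1$, and $H_j(\zeta_i)=0$ for $i\in S\setminus\{j\}$. On the unit circle, $|H_j(\zeta)|\le\psi(\angle(\zeta,\zeta_j))$.

(ii) $\angle(\zeta_i,\zeta_j)>1/(\Lambda n)$ for $j\in G$ and $i\in S\setminus\{j\}$.

(iii) $\mathbb E|S\setminus G|\le C\kappa\big(\sqrt{\kappa/n}+\kappa/n\big)/\Lambda$.

For $j\in G$ and $w\in\mathbb C^N$, define the leakage terms
$$\nu_j(w)=\sum_{i\notin S}e\big(a(i-j)/R\big)H_j(\zeta_i)\,w[i],\qquad \lambda_j(w)=\|\nu_j(w)\|+\max_{i\notin S,\ \angle(\zeta_i,\zeta_j)\le1/n}\|w[i]\|,$$
where an empty maximum is zero. Then:

(iv) $\mathbb E\sum_{j\in G}\lambda_j(w)^2\le CB^2(\kappa/n)\|w_{\bar S}\|^2$ for each fixed $w$.

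(v) $\sum_{j\in G}\lambda_j(w)\le C\Lambda B\|w\|_{2,1}$ for every $w$ and every progression.

*Proof.* See Appendix B. ∎

If $H_{j,\ell}$ are the coefficients of $H_j$, property (i) gives
$$e(-aj/R)\sum_{\ell<m}H_{j,\ell}\,Y_{a+b\ell}(w)=w[j]+\nu_j(w).\tag{1}$$
The schemes never compute these polynomials, which depend on the unknown support. Only their existence is used.

#### 2) Probability of a Successful Stage

Fix a small absolute constant $c_0$ and then a large one $C_0$. Stage $0$ has parameters
$$\kappa_0=k,\qquad n_0=\alpha k/2,\qquad \Lambda_0=C_0\delta^{-3}(1+1/\alpha)^2 .$$
Stage $r\ge1$ has parameters
$$n_r=\frac{\alpha k}{16\cdot2^{r}},\qquad \kappa_r=\frac{c_0\delta^2}{1+\alpha}\,4^{-r}n_r,\qquad\Lambda_r=1 .$$
Let $J$ be the last index with $\kappa_J\ge1$, so $J\le\log_8k$. Stage $r$ uses a progression of length $m_r=\lfloor\kappa_r+n_r\rfloor$. These lengths satisfy
$$m_0\le(1+\alpha/2)k,\qquad\sum_{r\ge h}m_r\le\alpha k\,2^{-h}/4\quad(h\ge1).\tag{2}$$
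Finally, define
$$\Gamma=\alpha^{-1}\exp\big(C(1+1/\alpha)^{14}\delta^{-21}\big).$$

**Lemma 5.** There are numbers $\gamma_r>0$ with $\prod_{r\ge0}(1+2\gamma_r)\le1+\Gamma/2$ such that the following holds. Fix $r\le J$, a vector $w$, and a set $S$ with $|S|\le\kappa_r$. With probability at least $1-\delta2^{-r}/8$, a stage-$r$ progression is *successful for $(S,w)$*, meaning that
$$|S\setminus G|\le\kappa_{r+1}/2,\qquad\sum_{j\in G}\lambda_j(w)^2\le\gamma_r\|w_{\bar S}\|^2 .$$

*Proof.* Let $B_0$ be the value of $B$ for $\Lambda_0$. Take $\gamma_0=CB_0^2/(\alpha\delta)$, and $\gamma_r=2^{-r}/(1+\alpha)$ for $r\ge1$. Apply Markov's inequality to (iii) and (iv).

For $r\ge1$ we have $\kappa_{r+1}=\kappa_r/8$, so the two failure probabilities are at most $C\sqrt{c_0}\,\delta2^{-r}$ and $Cc_0\delta^22^{-r}$. For $r=0$ they are at most $C(1+1/\alpha)^2/(c_0\delta^2\Lambda_0)$ and $\delta/16$. The choice of $c_0$ and $C_0$ makes each of these at most $\delta2^{-r}/16$.

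The product is at most $(1+2\gamma_0)\exp(2/(1+\alpha))\le1+16\gamma_0+7/\alpha\le1+\Gamma/2$. ∎

Since $\kappa_{J+1}<1$, success at stage $J$ forces $G=S$.

**Lemma 6.** Draw independent progressions for the stages $0,\dots,J$, and let $W$ be the span of their coset vectors $Y_c(x)$. With probability at least $1-\delta/4$, some $k$-block sparse $z$ with all its blocks in $W$ satisfies
$$\|x-z\|^2\le(1+\Gamma/2)\,\sigma_k(x)^2.$$

*Proof.* Let $z_0=x$, and let $S_0$ index its $k$ largest blocks. At stage $r$, apply Lemma 4 to $S_r$ to obtain $G_r$, and put $S_{r+1}=S_r\setminus G_r$. Obtain $z_{r+1}$ from $z_r$ by subtracting $z_r[j]+\nu_j(z_r)$ from each block $j\in G_r$.

Each $x-z_r$ is supported on $S_0$. By induction, its blocks lie in $W$. Indeed, if they do at stage $r$, then $Y_c(z_r)=Y_c(x)-Y_c(x-z_r)\in W$ for every sampled coset, and (1) shows that the subtracted vectors lie in $W$.

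The pair $(S_r,z_r)$ depends only on earlier progressions. Hence, with probability at least $1-\delta/4$, every stage is successful for its pair. Then
$$\|(z_{r+1})_{\bar S_{r+1}}\|^2\le(1+\gamma_r)\|(z_r)_{\bar S_r}\|^2$$
for all $r$, and $S_{J+1}=\emptyset$. Take $z=x-z_{J+1}$. ∎

#### 3) Number of Measurements

**Theorem 1.** Let $\alpha>0$ and $\delta,\tau\in(0,1/2)$. Algorithm 3 reads at most
$$(1+\alpha)kd+O\big(k\ln^{C}(R/\tau)\big)$$
samples. For every $x\in\mathbb C^N$, with probability at least $1-\delta$, its output satisfies
$$\|x-\hat x\|^2\le(1+\Gamma)\,\sigma_k(x)^2+\tau^2\|x\|^2 .$$

*Proof.* See Appendix C. ∎

**Theorem 2.** Let $\alpha>0$ and $\delta\in(0,1/2)$. Algorithm 1 reads at most
$$(1+\alpha)kd+O(k^2\ln^6N)$$
samples in two rounds. For every $x\in\mathbb C^N$, with probability at least $1-\delta$, its $k$-block sparse output satisfies
$$\|x-\hat x\|^2\le(1+\Gamma)\,\sigma_k(x)^2 .$$

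*Proof.* See Appendix D. ∎

For fixed $\alpha$ and $\delta$, both algorithms use a number of arithmetic operations polynomial in $N$ and $\ln(1/\tau)$.

*Remark 1.* The coefficient of $kd$ cannot be less than one at arbitrarily fine precision. If $x$ is standard Gaussian on $k$ known blocks, then after $M$ adaptive samples it remains standard Gaussian on a subspace of dimension at least $kd-M$.

*Remark 2.* For $\delta=1/4$ and $\alpha\ge1$ we have $\Gamma\le C/\alpha$. Thus, for $\varepsilon\le1$, the factor $1+\varepsilon$ is attained with leading term $Ckd/\varepsilon$.

### B. Consequences for Spectrum Sensing

**Corollary 1** (arbitrary bands). Let $\alpha\le1$. Suppose a trigonometric polynomial with spectrum $x\in\mathbb C^{N_0}$ can be sampled at arbitrary times. Let $\sigma$ be the distance from $x$ to the vectors supported on at most $k_0$ intervals of total length at most $K$. Then
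$$(1+\alpha)K+O\big(k_0\ln^C(N_0/\tau)\big)$$
samples give $\|x-\hat x\|\le O(\sigma)+\tau\|x\|$ with probability at least $1-\delta$.

*Proof.* Take $d=\lceil\alpha K/(5k_0)\rceil$, and pad $x$ with zeros so that $R$ is a power of two. The intervals meet at most
$$k=\min\{R,\lfloor(K+2k_0(d-1))/d\rfloor\}$$
blocks. Here $kd\le(1+2\alpha/5)K$ and $k=O(k_0)$. Apply Theorem 1 with $\alpha/5$. ∎

**Corollary 2** (occupancy). Let $x=s+w$, where $s$ is $k$-block sparse and $\|w\|\le\epsilon$. Put $\epsilon'=(1+\sqrt{1+\Gamma})\epsilon$, and suppose every nonzero block of $s$ has norm greater than $2\epsilon'$. Then, with probability at least $1-\delta$, the occupied blocks are exactly those where the output of Algorithm 1 has norm greater than $\epsilon'$.

*Proof.* Theorem 2 gives $\|\hat x-s\|\le\epsilon'$. ∎

**Corollary 3** (unknown sparsity). Suppose the total power $\|x\|^2>0$ is known, and fix $\vartheta\in(0,1)$. Let $k_*$ be the least $k\ge1$ with $(1+\Gamma)\sigma_k(x)^2\le\vartheta\|x\|^2$. There is a controller, not told $k_*$, that with probability at least $1-2\delta$ stops within
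$$(1+\alpha)k_*d+O(\vartheta^{-2}k_*^3\ln^6N)$$
samples and achieves $\|x-\hat x\|^2\le3\vartheta\|x\|^2$.

*Proof.* Run Algorithm 1 for $k=1,2,\dots$, keeping the same pair $(a,b)$ for each stage. Since $J$ and every $m_r$ are nondecreasing in $k$, the coset patterns are nested.

Reject an output if $\hat x=0$ or $\|\hat x\|>2\|x\|$. Otherwise draw times with probability proportional to $|f_{\hat x}|^2$. The variable $\|\hat x\|^2f_x(t)/f_{\hat x}(t)$ has mean $\langle x,\hat x\rangle$ and second moment at most $4\|x\|^4$. By Chebyshev's inequality, $O(k^2\vartheta^{-2})$ samples determine $\|x-\hat x\|^2$ within $\vartheta\|x\|^2$, except with probability $\delta/(2k^2)$.

Stop when this estimate is at most $2\vartheta\|x\|^2$. If all the estimates are accurate and the run at $k_*$ succeeds, the controller stops by $k_*$ with the stated error. ∎

## IV. Sampling-Controlled Block Pursuit

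### A. The Two-Round Scheme

By Lemma 6, it suffices to look for blocks inside a space $W$ of dimension at most $(1+\alpha)k$. Modulation does not change the modulus of an envelope, so one sampling density serves all $R$ block positions.

**Algorithm 1: Two-round sampling-controlled BOMP**

1. Read independent progressions for the stages $0,\dots,J$. Let $W$ be the span of their coset vectors. If $W=\{0\}$, return $0$.
2. Let $q$ be the envelope density of an orthonormal basis of $W$. Read $f_x$ at $M=O(k^2\ln^6N)$ independent times $t_i$ drawn from $q$.
3. Define $Av=\big(f_v(t_i)/\sqrt{Mq(t_i)}\big)_i$ and $y=Ax$. Let $D$ be the restriction of $A$ to $\mathcal V=\{v:v[j]\in W\text{ for all }j\}$.
4. Run BOMP on $(D,y)$ for the $T$ iterations of Lemma 3, obtaining $\hat z$.
5. Return the $k$ largest blocks of $\hat z+D^*(y-D\hat z)$.

### B. The Multi-Round Scheme

The term $k^2$ arises because each of $k$ blocks is sought in a space of dimension about $k$. The decay in Lemma 4(i) allows a much smaller space, determined by the position of the block's node.

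Let $L=C_{\alpha,\delta}\ln(R/\tau)$, with $C_{\alpha,\delta}$ sufficiently large. Choose the integer $h$ with $L\le2^h<2L$. Put $\eta=L^{-C_1-1}$, where $C_1$ is the absolute constant in (7) below.

**Algorithm 2: One stage of block selection**

*Input:* a stage-$r$ progression and its coset vectors, an estimate $\tilde x$, and a reference $x^\circ$. Write $z=x-\tilde x$.

1. For $0\le l<m_r$, compute $\widehat Y_l=m_r^{-1}\sum_{\ell<m_r}e(-l\ell/m_r)\,Y_{a+b\ell}(z)$.
2. Partition the unit circle into $\lceil2\pi\Lambda_rn_r\rceil$ equal arcs. For each arc $I$, let $W_I$ be the span of those $\widehat Y_l$ for which $e(l/m_r)$ is within arc distance $L^2/n_r$ of $I$.
3. Apply Lemma 1 to $x-x^\circ$, with accuracy $\eta$ and $\delta'=\delta/(4(2^h+1)(J+1))$. For $\zeta_j\in I$, add the known vector $P_{W_I}(x^\circ-\tilde x)[j]$ to $\xi_{I,j}$. This gives an estimate $\xi_j\in W_I$ of $P_{W_I}z[j]$. If every $W_I$ is zero, take $\xi_j=0$ without sampling.
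4. In each arc containing a node, select a block $j$ with the largest $\|\xi_j\|$, and add $\xi_j$ to $\tilde x[j]$.

A *sweep* starts from $\tilde x=0$ and runs Algorithm 2 for $r=0,\dots,J$ with a fixed reference. The reference serves only to reduce the variance in step 3.

**Algorithm 3: Multi-round sampling-controlled block pursuit**

1. Read and store one independent progression for each stage. Set $x^\circ=0$.
2. Repeat $2^h$ times: run a sweep with the stored progressions for $r<h$ and fresh ones for $r\ge h$, and replace $x^\circ$ by its result.
3. Run a last sweep with the stored progression for $r=0$ and fresh ones for $r\ge1$. Return its result.

## V. Comparison of Theoretical Results

| Result | Measurements | Adaptive | Count |
|---|---|---|---|
| [1], noiseless bound | Gaussian | no | more than $5.8kd$ |
| [7] | Gaussian | no | $C(kd+k\ln(R/k))$ |
| [8], converse | time samples | no | $\Omega(kd\ln(R/k))$ necessary |
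| [8], algorithm | time samples | yes | order $(kd+k\ln(1+k)\ln N)\ln\mathrm{SNR}$, up to $\ln\ln$ factors |
| Theorem 1 | time samples | yes | $(1+\alpha)kd+O(k\ln^C(R/\tau))$ |
| Theorem 2 | time samples | two rounds | $(1+\alpha)kd+O(k^2\ln^6N)$ |

The second term in Theorem 1 is negligible once $d$ exceeds a fixed power of $\ln(R/\tau)$. For shorter blocks, the bound of [8] can be smaller. The algorithm of [8] also runs in sublinear time, which is not claimed here.

The constant $\Gamma$ is very large and has not been optimized, and no simulations are reported. As in [8], later rounds revisit the same observation period, so the signal must be periodic, repeatable or buffered. The error is measured against the total energy outside the strongest blocks, so noise folding is not avoided.

## VI. Conclusion

With sampling control, long blocks at unknown positions can be recovered from time samples at any rate above the Landau rate. The noise gain is independent of the bandwidth, the sparsity and the SNR. No fixed multiple of that rate achieves this without control [8], and one round of control is enough. It remains open whether the gain can be polynomial in $1/\alpha$, and whether the additive term can be reduced to order $k\ln(R/k)$.

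## Appendix A: Proof of Lemma 3

Let $z_i$ and $r_i$ be the estimate and residual after $i$ iterations. It suffices to prove $\|r_T\|\le6\|w\|$, because then $\|z_T-z\|\le7\sqrt2\|w\|$. Suppose otherwise, so that $\|r_i\|>6\|w\|$ for all $0\le i\le T$.

For $\rho\in\{2^l:l\in\mathbb Z\}$, say that $i$ has level $\rho$ if $\rho/2<\|r_i\|\le\rho$. Let $s_\rho$ count the blocks with $\rho/(9\sqrt k)<\|z[j]\|\le2\rho$.

Fix $i$ of level $\rho$. Every unselected block of $z$ has norm at most
$$\|z-z_i\|\le\sqrt2(\|r_i\|+\|w\|)\le2\rho.$$
Obtain $v$ from $z$ by deleting the blocks of norm at most $\rho/(9\sqrt k)$. Then $v$ has at most $s_\rho$ unselected nonzero blocks, and
$$\|y-Dv\|\le\|w\|+\sqrt2\rho/9\le\|r_i\|/2 .$$
It follows that $\|v-z_i\|\le(3/\sqrt2)\|r_i\|$. Since $r_i$ is orthogonal to the selected blocks,
$$\tfrac12\|r_i\|^2\le\mathrm{Re}\langle r_i,D(v-z_i)\rangle\le\max_j\|D[j]^*r_i\|\,\sqrt{s_\rho}\,\tfrac3{\sqrt2}\|r_i\| .$$
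Thus $s_\rho\ge1$, and $\|r_{i+1}\|^2\le(1-1/(36s_\rho))\|r_i\|^2$.

Since $36\ln4<50$, at most $50s_\rho$ indices have level $\rho$. Each block contributes to at most $\lceil\log_2(18\sqrt k)\rceil$ of the numbers $s_\rho$. Hence $T+1\le50\sum_\rho s_\rho\le T$, a contradiction. ∎

## Appendix B: Proof of Lemma 4

**Step 1: pairs of nodes.** For $i\ne j$, the ratio $\omega=\zeta_i/\zeta_j$ is uniform on the roots of $\omega^p=-1$, where $2p=R/\gcd(i-j,R)$. For $y>0$ and any nonincreasing $g\ge0$,
$$\mathbb E\,g(\angle(\omega,1))\le\int_0^\pi g,\qquad\sum_{l\ge1}e^{-ly}\,\mathbb E\,\omega^l\le0,\qquad\mathbb E\ln\frac{|e^y-\omega|}{|1-\omega|}\le y.\tag{3}$$
For the first bound, the angles are odd multiples of $\pi/p$, each with probability at most $2/p$. Compare each value of $g$ with its average over the preceding interval of length $\pi/p$. The second expression equals $-1/(e^{py}+1)$, and the third equals $p^{-1}\ln((e^{py}+1)/2)$.

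**Step 2: growth of the Lagrange polynomials.** For $j\in S$, write $\zeta_j=e^{\mathrm i\theta_j}$ and define
$$\mathcal L_j(\zeta)=\prod_{i\in S\setminus\{j\}}\frac{\zeta-\zeta_i}{\zeta_j-\zeta_i},\qquad\Phi_j(\rho)=\max_{|u|\le\rho}\ln|\mathcal L_j(\zeta_je^{\mathrm iu})|\ \ge0 .$$
We claim that
$$\mathbb E\sum_{j\in S}\Phi_j(\rho)\le7\kappa\max\{(\kappa\rho)^{1/2},(\kappa\rho)^{2/3}\}.\tag{4}$$

For $y>0$, put
$$U(\theta)=\sum_{i\in S}\ln|e^{y+\mathrm i\theta}-\zeta_i|,\qquad\phi_y(\theta)=\sum_{l\ge1}e^{-ly-\mathrm il\theta}\sum_{i\in S}\zeta_i^l .$$
Expanding the logarithms gives $|U'|\le|\phi_y|$. For $|\zeta|=1$ we have $|\zeta-\zeta_i|\le|e^y\zeta-\zeta_i|$ and $|e^y\zeta-\zeta_j|\ge|e^y\zeta_j-\zeta_j|$. Therefore
$$\ln|\mathcal L_j(\zeta_je^{\mathrm iu})|\le U(\theta_j+u)-U(\theta_j)+\sum_{i\in S\setminus\{j\}}\ln\frac{|e^y\zeta_j-\zeta_i|}{|\zeta_j-\zeta_i|}.$$
By (3), the last sum has expectation at most $\kappa y$. For $|u|\le\rho$, the increment of $U$ is at most $\int_{-\rho}^{\rho}|\phi_y(\theta_j+s)|\,ds$.

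To bound this integral, let $\mathcal P\ge0$ be the Poisson kernel with Fourier coefficients $e^{-|l|y/2}$. Use normalized measure on the circle, and let $X$ be the $L^2$ norm of $\phi_{y/2}$. Then
$$\phi_y=\phi_{y/2}*\mathcal P,\qquad\sum_{j\in S}\mathcal P(\theta_j-\theta)=|S|+2\,\mathrm{Re}\,\phi_{y/2}(\theta).$$
The Cauchy–Schwarz inequality gives $\sum_j|\phi_y(\theta_j+s)|\le\kappa X+2X^2$ for every $s$. By Parseval's identity and (3),
$$\mathbb EX^2=\sum_{l\ge1}e^{-ly}\,\mathbb E\Big|\sum_{i\in S}\zeta_i^l\Big|^2\le\frac{\kappa}{e^y-1}\le\frac\kappa y .$$
Consequently,
$$\mathbb E\sum_j\Phi_j(\rho)\le\kappa^2y+2\rho\big(\kappa\sqrt{\kappa/y}+2\kappa/y\big).$$
Choosing $\kappa y=\max\{(\kappa\rho)^{1/2},(\kappa\rho)^{2/3}\}$ proves (4).

**Step 3: the set $G$.** Put $Z_j=\sum_{l\ge0}2^{-3l/4}\Phi_j(2^l/n)$. Since $2/3<3/4$, inequality (4) gives
$$\mathbb E\sum_jZ_j\le C\kappa\big(\sqrt{\kappa/n}+\kappa/n\big).$$
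Let $G$ consist of the $j\in S$ that satisfy $Z_j\le\Lambda$ and the separation in (ii). By (3), the expected number of indices violating the separation is at most $\kappa^2/(\Lambda n)$. Markov's inequality now proves (iii).

For $j\in G$, taking the least $l\ge0$ with $2^l\ge n|u|$ gives
$$\ln|\mathcal L_j(\zeta_je^{\mathrm iu})|\le2\Lambda(1+n|u|)^{3/4}.$$

**Step 4: the window.** Let $p_l=\lceil nl^{-8/7}/8\rceil$ and
$$\Omega(\zeta)=\prod_{l\ge1}\frac{1+\zeta+\dots+\zeta^{p_l-1}}{p_l}.$$
Only finitely many factors differ from $1$. We have $\Omega(1)=1$, and $\deg\Omega\le n$ because $\sum_ll^{-8/7}\le8$.

At $e^{\mathrm iu}$ with $|u|\le\pi$, factor $l$ has modulus at most $\min\{1,\pi/(p_l|u|)\}$. This is at most $1/e$ whenever $l\le(n|u|/70)^{7/8}$. Hence
$$|\Omega(e^{\mathrm iu})|\le\exp\big(1-(n|u|/70)^{7/8}\big).$$

Set $H_j(\zeta)=\mathcal L_j(\zeta)\,\Omega(\zeta/\zeta_j)$. Its degree is at most $|S|-1+\lfloor n\rfloor<m$. Young's inequality gives
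$$2\Lambda(1+s)^{3/4}+1-(s/70)^{7/8}\le C\Lambda^7-cs^{7/8}\qquad(s\ge0),$$
which proves (i).

**Step 5: leakage.** Averaging over $a$ removes the cross terms in $\|\nu_j(w)\|^2$. Thus
$$\mathbb E_a\sum_{j\in G}\lambda_j(w)^2\le2\sum_{j\in S}\sum_{i\notin S}\Big(\psi(\angle(\zeta_i,\zeta_j))^2+\mathbf 1\{\angle(\zeta_i,\zeta_j)\le1/n\}\Big)\|w[i]\|^2 .$$
By (3), the bracket has expectation at most $CB^2/n$. This proves (iv).

The nodes of $G$ are $1/(\Lambda n)$-separated. So for every $\zeta$ on the circle,
$$\sum_{j\in G}\psi(\angle(\zeta,\zeta_j))\le2\sum_{l\ge0}\psi\big(l/(\Lambda n)\big)\le C\Lambda B,$$
and at most $2\Lambda+1$ of these nodes lie within $1/n$ of $\zeta$. The triangle inequality proves (v). ∎

## Appendix C: Proof of Theorem 1

Write $\sigma=\sigma_k(x)$. Taking $C_{\alpha,\delta}$ large ensures that $L\ge9(J+1)$ and that $L$ exceeds any prescribed constant depending on $\alpha$ and $\delta$.

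**Step 1: sample count.** By (2), the stored progressions use at most $(1+5\alpha/8)k$ cosets. The fresh ones use at most $\alpha k/4$ in the first $2^h$ sweeps together, and at most $\alpha k/8$ in the last sweep. These cosets cost at most $(1+\alpha)kd$ samples.

Each stage has $O(k)$ arcs, and $\dim W_I=O(L^2)$ because $m_r/n_r=O(1)$. So each of the $O(L^2)$ calls to Lemma 1 costs $O(kL^3\eta^{-2})$ samples. This gives the second term.

**Step 2: one stage.** Assume that all calls to Lemma 1 succeed. Consider a sweep, and put
$$\Delta=\|x-x^\circ\|,\qquad\beta=\eta(\Delta+\tau\|x\|).$$
Let $z$ and $z'$ be the residuals before and after a stage, and let $\epsilon_I$ be the largest estimation error in arc $I$. Then $\sum_I\epsilon_I^2\le\eta^2\Delta^2$. Only selected blocks change. Since $\xi_j\in W_I$, the block selected in $I$ satisfies
$$\|z'[j]\|^2\le\mathrm{dist}(z[j],W_I)^2+\epsilon_I^2,\qquad\|z'[j]-z[j]\|\le\|z[j]\|+\epsilon_I.$$
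In particular, $\|z'\|^2\le\|z\|^2+\eta^2\Delta^2$. Induction over stages and sweeps gives $\|z\|\le2\|x\|$ and $\Delta\le2\|x\|$ throughout.

Take any $S$ with $|S|\le\kappa_r$, its set $G$, and $j\in G$ with $\zeta_j\in I$. By (1) and Fourier inversion,
$$z[j]+\nu_j(z)=e(-aj/R)\sum_{l<m_r}H_j(e(l/m_r))\,\widehat Y_l .$$
We have $\|\widehat Y_l\|\le2\sqrt R\|x\|$. By Lemma 4(i), the terms not used in $W_I$ have total norm at most
$$2m_rB\sqrt R\,\exp(-cL^{7/4})\|x\|\le\eta\tau\|x\|/\sqrt k.$$
Hence $\mathrm{dist}(z[j],W_I)\le\|\nu_j(z)\|+\eta\tau\|x\|/\sqrt k$.

If $j$ is selected, then $\|z'[j]\|$ is at most this distance plus $\epsilon_I$. Otherwise another block $i$ is selected in $I$. By Lemma 4(ii), $i\notin S$. Moreover $\angle(\zeta_i,\zeta_j)\le1/n_r$, and
$$\|P_{W_I}z[j]\|\le\|\xi_i\|+\epsilon_I\le\|z[i]\|+2\epsilon_I.$$
Distinct members of $G$ lie in distinct arcs. So in both cases,
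$$\|z'[j]\|\le\lambda_j(z)+\beta_j\quad(j\in G),\qquad\text{where }\sum_{j\in G}\beta_j^2\le4\beta^2.\tag{5}$$

**Step 3: fresh stages.** If the progression is successful for $(S,z)$ and $S'=S\setminus G$, Step 2 gives
$$\|z'_{\bar S'}\|^2\le(1+2\gamma_r)\|z_{\bar S}\|^2+9\beta^2 .$$
Suppose that stage $r$ and all later stages are successful for their successive pairs. The last set is empty, so the error $\Delta'$ at the end of the sweep satisfies
$$\Delta'^2\le(1+\Gamma/2)\big(\|z_{\bar S}\|^2+L\beta^2\big).\tag{6}$$
This also holds trivially when $r=J+1$ and $S=\emptyset$. Lemma 5 applies to every fresh progression, because its pair $(S,z)$ is determined before it is drawn.

**Step 4: stored stages.** Here the residual may depend on the progression, so we use Lemma 4(v), which holds for every vector.

Let $S_0$ index the $k$ largest blocks of $x$, and put $w=x_{\bar S_0}$. Define $S_{r+1}=S_r\setminus G_r$ using the stored progressions. Since $S_r$ depends only on the earlier ones, all of them are successful for their pairs $(S_r,w)$ with probability at least $1-\delta/4$. Assume that they are.

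Consider one of the first $2^h$ sweeps, and put $h'=\min\{h,J+1\}$. For $r\le h'$, let $z_r$ be the residual after $r$ stages, and let $v_r=(z_r)_{\bar S_r}-w$. Then $v_0=0$, and $\lambda_j(z_r)\le\lambda_j(w)+\lambda_j(v_r)$.

For $r<h'$, there are two contributions to $\|v_{r+1}\|_{2,1}$.

- Only $O(k)$ blocks outside $S_r$ are selected, and each changes by at most $\|w[j]\|+\|v_r[j]\|+\epsilon_I$. So the blocks outside $S_r$ contribute at most $2\|v_r\|_{2,1}+O(\sqrt k)(\sigma+\beta)$.
- By (5) and Lemma 4(v), the blocks of $G_r$ contribute at most $\sqrt{k\gamma_r}\,\sigma+C\Lambda_rB\|v_r\|_{2,1}+2\sqrt k\beta$.

Since $v_0=0$ and $\Lambda_r=1$ for $r\ge1$, we obtain
$$\|v_{r+1}\|_{2,1}\le C\|v_r\|_{2,1}+O(\sqrt k)(\sigma+\beta)$$
with an absolute $C\ge2$. Thus $\|v_{h'}\|_{2,1}=O(C^h\sqrt k)(\sigma+\beta)$.

Enlarge $S_{h'}$ by the $\lfloor\kappa_{h'}/2\rfloor$ largest blocks of $v_{h'}$. The resulting set $S$ has at most $\kappa_{h'}$ elements, and it is empty if $h'=J+1$. Deleting the $s$ largest blocks of any vector $v$ leaves norm at most $\|v\|_{2,1}/\sqrt{s+1}$. Therefore
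$$\|(z_{h'})_{\bar S}\|\le\sigma+\sqrt{2/\kappa_{h'}}\,\|v_{h'}\|_{2,1}.$$
Now $k/\kappa_{h'}=O(8^h)$ and $2^h<2L$. Applying (6) to the remaining stages gives
$$\Delta'\le L^{C_1}(\sigma+\beta),\tag{7}$$
where $C_1$ is absolute and does not depend on the choice of $\eta$.

**Step 5: conclusion.** With $\eta=L^{-C_1-1}$, inequality (7) becomes
$$\Delta'\le L^{C_1}\sigma+(\Delta+\tau\|x\|)/L.$$
The first sweep has $\Delta=\|x\|$. After $2^h\ge L$ sweeps, the reference error is at most $2L^{C_1}\sigma+2\tau\|x\|$. The last sweep therefore has $\beta\le(2\sigma+3\tau\|x\|)/L$.

Stage $0$ of the last sweep is successful for $(S_0,x)$, because $\lambda_j(x)=\lambda_j(w)$. All its later stages are fresh. So (6) applies from stage $0$ and gives
$$\|x-\hat x\|^2\le(1+\Gamma/2)\Big(\sigma^2+\frac{8\sigma^2+18\tau^2\|x\|^2}{L}\Big)\le(1+\Gamma)\sigma^2+\tau^2\|x\|^2 .$$

It remains to add the failure probabilities, each bounded conditionally on the past. Lemma 1 contributes at most $\delta/4$, and so do the stored progressions. The fresh progressions in the first $2^h$ sweeps contribute at most $2^h\sum_{r\ge h}\delta2^{-r}/8=\delta/4$. Those in the last sweep contribute at most $\delta/8$. The total is less than $\delta$. ∎

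## Appendix D: Proof of Theorem 2

By (2), the first round reads at most $(1+\alpha)k$ cosets, so $p=\dim W\le(1+\alpha)k$. Condition on a first round for which the conclusion of Lemma 6 holds. If $p=0$, that lemma already proves the claim.

Otherwise, let $z$ consist of the $k$ largest blocks of $P_{\mathcal V}x$, indexed by $S$. It is a best $k$-block sparse approximation to $x$ in $\mathcal V$. Hence $\Delta=\|x-z\|$ satisfies $\Delta^2\le(1+\Gamma/2)\sigma_k(x)^2$.

**Step 1: a bounded orthonormal system.** Neither $q$ nor the algorithm depends on the orthonormal basis $w_1,\dots,w_p$ of $W$. For $p\ge2$, a Haar random basis satisfies
$$\mathrm P\big(|g_{w_l}(t)|^2>\mu^2q(t)\big)\le(1-\mu^2/p)_+^{p-1}\le e^{-\mu^2/2}.$$
Take $\mu^2=4\ln N$. Since $pN<N^2$, a union bound shows that some basis has $|g_{w_l}(t)|^2\le\mu^2q(t)$ for all $l$ and $t$. For $p=1$ this is automatic.

In this basis, $D$ is the matrix of Lemma 2 for the functions $e(jt/R)g_{w_l}(t)/\sqrt{q(t)}$. They are bounded by $\mu$ and orthonormal for the measure $q/N$.

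**Step 2: three events.** Let $\eta\in(0,1/2]$ now be a small constant depending on $\alpha$ and $\delta$. Put
$$w=A(x-z),\qquad\chi=D^*w-P_{\mathcal V}(x-z).$$
Every $g_{w_l}$ vanishes where $q$ does, so $\mathbb E\chi=0$. Also $\mathbb E\|w\|^2\le\Delta^2$. Symmetrization and Hoeffding's inequality bound the coordinates of $\chi$ in the chosen basis:
$$\mathbb E\max_{j,l}|\chi_{j,l}|\le C\mu\sqrt{\frac{\ln N}{M}}\;\mathbb E\|w\|\le C\mu\Delta\sqrt{\frac{\ln N}{M}}.$$
By Lemma 2 and Markov's inequality, a suitable $M=O(k^2\ln^6N)$ makes each of the following fail with probability at most $\delta/4$:

- $D$ has restricted isometry constant at most $\eta$ on $(T+3k)$-block sparse vectors of $\mathcal V$;
- $\|w\|\le2\Delta/\sqrt\delta$;
- $\|\chi_U\|\le\eta\Delta$ for every set $U$ of at most $2k$ blocks.

**Step 3: the output.** Assume all three events. Lemma 3 gives $\|\hat z-z\|\le20\Delta/\sqrt\delta$. The vector $v=\hat z+D^*(y-D\hat z)$ satisfies
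$$v-P_{\mathcal V}x=(\mathrm{Id}-D^*D)(\hat z-z)+\chi.$$
On any $2k$ blocks, this difference therefore has norm at most $\epsilon=21\eta\Delta/\sqrt\delta$.

Let $\hat S$ index the $k$ largest blocks of $v$. Let $s_1$ and $s_2$ be the norms of $P_{\mathcal V}x$ on $\hat S\setminus S$ and $S\setminus\hat S$, respectively. Then $s_1\le\Delta$ and $s_2\le s_1+2\epsilon$. Hence
$$\|x-(P_{\mathcal V}x)_{\hat S}\|^2=\Delta^2-s_1^2+s_2^2\le(\Delta+2\epsilon)^2,$$
and so $\|x-\hat x\|\le\Delta+3\epsilon$.

Choose $\eta$ so that $(1+63\eta/\sqrt\delta)^2(1+\Gamma/2)\le1+\Gamma$. This gives the stated error bound. Including the first round, the failure probability is at most $\delta$. ∎
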